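\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Cent}{C_{\mathrm{ent}}}
\newcommand{\MGD}{\mathcal{M}_{\mathrm{GD}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Uniqueness and optimal mixing for the ferromagnetic Potts model on arbitrary bounded-degree graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the threshold for a uniform log-Sobolev inequality for the Glauber dynamics of the ferromagnetic Potts model, with any number of colours, on finite graphs which converge locally to any vertex-transitive graph $H$. It is the uniqueness threshold of $H$. Below it the inequality holds and the dynamics mixes in $O(n\log n)$ steps, while above it the inequality fails. The upper bound follows from a finite-size criterion valid on every graph of bounded degree: it is enough that, at a slightly lower temperature and at one fixed radius, a monochromatic boundary has a small effect on the centre of each ball. No assumption is made on girth, on volume growth, or on correlations under pinning.
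\end{abstract}

\section{Introduction}

With the temperature and the number of colours fixed, the Glauber dynamics for the ferromagnetic Potts model can be fast on one family of graphs and slow on another of the same degree. Bordewich, Greenhill and Patel~\cite{BGP} showed this for toroidal grids and random $4$-regular graphs. They also gave a combinatorial condition on a graph which ensures rapid mixing when there are many colours. Here we look for the sharp form of such a condition, for every number of colours.

\medskip\noindent{\bf Potts model.}\
Let $G=(V,E)$ be a graph with $n$ vertices, let $q\geq2$ be an integer and let $\lambda>1$ be the \emph{activity}. The Gibbs distribution $\pi$ gives a colouring $\sigma\in[q]^V$ probability proportional to $\lambda^{\mu(\sigma)}$, where $\mu(\sigma)$ counts the monochromatic edges.

\medskip\noindent{\bf Glauber dynamics.}\
A step of the Glauber dynamics $\MGD$ resamples the colour of a uniformly random vertex from $\pi$, conditioned on all other colours. The mixing time $\tau(\MGD,\varepsilon)$ is the number of steps needed to come within total variation distance $\varepsilon$ of $\pi$ from the worst initial colouring. On bounded-degree graphs, order $n\log n$ is best possible~\cite{HS}.

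\medskip\noindent{\bf Spatial mixing.}\
One expects the dynamics to be fast when the colours far from a vertex have little influence on it. The standard proofs of optimal mixing~\cite{SZ,CLV} need such decay to persist when arbitrary vertices are pinned to arbitrary colours, and for the Potts model this can fail inside the uniqueness region~\cite[Remark~1.4]{BGPZ}. Recent arguments which avoid pinning rely on the graph being a lattice or being locally tree-like. We show that no geometric assumption is needed.

\subsection{Definitions}

All graphs are simple and have maximum degree at most $\Delta$, where $\Delta\geq3$. For a vertex $v$ of a finite or infinite graph and an integer $R\geq1$, let $\pi_{v,R}$ be the Gibbs distribution on the vertices at distance less than $R$ from $v$, when all other vertices have colour $1$. The \emph{magnetisation} at radius $R$ is
\[
 m_R(v,\lambda)=\frac{q\,\pi_{v,R}(\sigma_v=1)-1}{q-1}.
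\]
It depends only on the ball of radius $R$ about $v$, and it is nonincreasing in $R$ and nondecreasing in $\lambda$. For an infinite connected graph $H$, put
\[
 \lambda_c(H)=\sup\{\lambda:\ m_R(v,\lambda)\to0\text{ as }R\to\infty,\text{ for every }v\}.
\]
This is the threshold for uniqueness of the Gibbs measure on $H$; see~\cite[Section~6]{GHM}. We say that finite graphs $G_1,G_2,\ldots$ \emph{converge} to a vertex-transitive graph $H$ if, for each $R$ and all large $i$, every ball of radius $R$ in $G_i$ is isomorphic, as a rooted graph, to the ball of radius $R$ in $H$.

For a function $f\geq0$ of a random colouring with law $\pi$, write
\[
 \Ent f=\E\Big[f\log\frac{f}{\E f}\Big],\qquad
 \Ent_v f=\E\Big[f\log\frac{f}{\E[f\mid\sigma_{V\setminus v}]}\Big].
\]
Let $\Cent(G,\lambda)$ be the least $C$ such that $\Ent f\leq C\sum_v\Ent_vf$ for all $f\geq0$. Up to a factor depending on $q$, $\Delta$ and $\lambda$, this is the constant in the log-Sobolev inequality for the continuous-time dynamics. By convexity, a step of $\MGD$ multiplies relative entropy by at most $1-1/(n\Cent)$. Pinsker's inequality then gives
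\begin{equation}\label{eq:mix}
 \tau(\MGD,\varepsilon)\leq\Big\lceil \Cent(G,\lambda)\,n\,
 \log\frac{n\log(q\lambda^{\Delta/2})}{2\varepsilon^2}\Big\rceil
 \qquad(0<\varepsilon\leq\tfrac12).
\end{equation}

\subsection{Results}

Our main result locates the threshold on every transitive local geometry.

\begin{theorem}\label{th:threshold}
Let $q\geq2$, and let $G_1,G_2,\ldots$ converge to an infinite connected vertex-transitive graph $H$.
\begin{enumerate}
\item[{\rm(i)}] If $\lambda<\lambda_c(H)$ then $\Cent(G_i,\lambda)$ is bounded, and the Glauber dynamics on $G_i$ has mixing time $O(n\log(n/\varepsilon))$, where $n=|V(G_i)|$.
\item[{\rm(ii)}] If $\lambda>\lambda_c(H)$ then $\Cent(G_i,\lambda)\to\infty$.
\end{enumerate}
\end{theorem}

The theorem applies, for instance, to the Cayley graphs of $\mathrm{SL}_3(\mathbb Z/i\mathbb Z)$ generated by the elementary matrices, which are expanders with short cycles through every vertex. It also applies to regular tilings of hyperbolic surfaces of growing injectivity radius, and to products of high-girth regular graphs with tori. Part~(i) comes from the following criterion, which needs no symmetry.

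\begin{theorem}\label{th:criterion}
For $1<\lambda<\lambda_+$ there is $\varepsilon_0=\varepsilon_0(\lambda,\lambda_+)>0$ with the following property. Let $G_0$ be a finite or infinite graph and suppose that, for some $R$,
\begin{equation}\label{eq:hyp}
 m_R(v,\lambda_+)\leq\varepsilon_0\quad\text{for every vertex $v$ of $G_0$}.
\end{equation}
Then $\Cent(G,\lambda)\leq C$ for every finite subgraph $G$ of $G_0$, where $C$ depends only on $q$, $\Delta$, $\lambda$, $\lambda_+$ and $R$.
\end{theorem}

The point is that $\varepsilon_0$ does not depend on $R$, so the magnetisation does not have to decay faster than the balls grow. The criterion has a converse, which gives part~(ii).

\begin{theorem}\label{th:converse}
Fix $q$, $\Delta$, activities $1<\lambda_-<\lambda$ and numbers $C_*,\delta>0$. There is $R$ such that every $n$-vertex graph $G$ with $\Cent(G,\lambda)\leq C_*$ satisfies $\sum_v m_R(v,\lambda_-)\leq\delta n$.
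\end{theorem}

Call an infinite connected graph $H$ a \emph{limit} of a class of finite graphs if, for some vertex $o$ of $H$, every ball about $o$ occurs as a ball in a member of the class.

\begin{corollary}\label{co:class}
Let $\mathcal C$ be any class of finite graphs of bounded degree. If $\lambda<\inf_H\lambda_c(H)$, where $H$ ranges over the limits of $\mathcal C$, then the Glauber dynamics has mixing time $O(n\log(n/\varepsilon))$ on $\mathcal C$.
\end{corollary}

Section~\ref{se:rc} contains equilibrium estimates for the random-cluster representation. In Section~\ref{se:break} we show that a bounded number of rounds of local updates makes the clusters small, whatever the initial state. This is turned into Theorem~\ref{th:criterion} in Section~\ref{se:upper}. Theorem~\ref{th:converse} is proved in Section~\ref{se:slow}, at the end of which we deduce Theorem~\ref{th:threshold} and Corollary~\ref{co:class}.

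\subsection{Comparison with related results and phase transitions}

The criterion of~\cite{BGP} gives mixing in $O(n^3\log n)$ steps when $q\geq c\lambda^{\mu^+}$, where $c$ and $\mu^+$ are read from a system of blocks. The exponent can be taken close to $\Delta-1$ in general, and close to $2$ for the grid. In random-cluster terms, the proof shows that all edges meeting a block are likely to be closed, whatever its boundary colours. Condition~\eqref{eq:hyp} asks only that the centre of a block is unlikely to be joined to its boundary.

For $q=2$, optimal mixing on all graphs below the tree threshold is due to Mossel and Sly~\cite{MS}. Bauerschmidt and Dagallier~\cite{BD} derive a log-Sobolev inequality on any graph from bounded susceptibility, using the correlation inequality of~\cite{DSS}. These tools are specific to two colours.

For $q\geq3$, as far as we know, the uniqueness threshold had been reached only on lattices and on tree-like graphs. The case of $\mathbb Z^2$ follows from strong spatial mixing, and the most recent results are as follows.
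\begin{itemize}
\item[(a)] Blanca, Gheissari, Park and Zhang~\cite{BGPZ} prove mixing in $n(\log n)^{O(1)}$ steps on random $\Delta$-regular graphs for $\lambda<\lambda_c(\mathbb T_\Delta)$, where $\mathbb T_\Delta$ is the regular tree. Above this threshold the dynamics is exponentially slow~\cite{COGG}.
\item[(b)] On $d$-dimensional tori with $\lambda<\lambda_c(\mathbb Z^d)$, the relaxation time is $n^{1+o(1)}$ by~\cite{BGPZ}, and $O(n)$ by work of Yin and Khemani~\cite{YK}.
\end{itemize}
Theorem~\ref{th:criterion} gives mixing time $O(n\log n)$ in both settings as special cases. For (a), see the remark at the end of the paper.

Our results say nothing at $\lambda=\lambda_c(H)$. Part~(ii) of Theorem~\ref{th:threshold} cannot be strengthened to slow mixing in general: tori with sides $i$ and $\lceil\log\log i\rceil$ converge to $\mathbb Z^2$, but their small cutwidth gives polynomial mixing at every activity~\cite{BKMP}. It is conjectured that the dynamics is rapidly mixing on all graphs of maximum degree $\Delta$ when $\lambda<\lambda_c(\mathbb T_\Delta)$; see~\cite{BGPZ}. Corollary~\ref{co:class} reduces this to the static inequality $\lambda_c(H)\geq\lambda_c(\mathbb T_\Delta)$, which we do not prove.

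Several ingredients are borrowed. Lemma~\ref{le:tails} combines a differential inequality of Hutchcroft~\cite{Hut}, based on the method of~\cite{DRT}, with an iteration in the style of Menshikov. Sandwiching a monotone chain between local chains goes back at least to~\cite{MO}, and increasing densities are used as in~\cite{PW}. The deduction of entropy contraction from a Lipschitz estimate, in Lemma~\ref{le:sdpi}, is the method of Caputo, M\"unch and Salez~\cite{CMS,CS}. The final reduction to small components follows~\cite{CLV}. Using local updates to exclude large clusters is also the theme of~\cite{BGPZ}, where it is carried out for nearly stationary distributions in the settings (a) and (b).

\section{Random-cluster estimates}\label{se:rc}

In this section we introduce a monotone edge measure $\psi$ which will dominate every process that we meet. We show that its clusters are small, and that a distant boundary has little effect even on very unlikely events.

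\subsection{The random-cluster representation}

Let $G=(V,E)$ be finite. Given $\omega\subseteq E$, we call its edges \emph{open} and the components of $(V,\omega)$ \emph{clusters}. We write $K_v$ for the vertex set of the cluster of $v$. Let $\Omega_G$ be the set of pairs $\eta=(\sigma,\omega)$ in which every open edge is monochromatic. For $w>0$ and $h\geq0$, the Edwards--Sokal measure on $\Omega_G$ is
\[
 \Prob_{w,h}(\sigma,\omega)\propto w^{|\omega|}e^{h|\sigma^{-1}(1)|}.
\]
When $w=\lambda-1$, the law of $\sigma$ is $\pi_h(\sigma)\propto\pi(\sigma)e^{h|\sigma^{-1}(1)|}$. The law of $\omega$ is
\[
 \phi_{w,h}(\omega)\propto w^{|\omega|}\prod_{\text{clusters }K}z(|K|),
 \qquad z(a)=1+(q-1)e^{-ha}.
\]
Given $\omega$, the clusters are coloured independently, and $K$ receives colour $1$ with probability $1/z(|K|)$.

The \emph{wired} version of $\phi_{w,h}$ at radius $R$ about $v$ lives on the edges with an endpoint at distance less than $R$ from $v$. It has the same formula, except that clusters reaching distance $R$ count as infinite, with $z(\infty)=1$. For $w=\lambda-1$ and $h=0$, the wired probability that $K_v$ reaches distance $R$ is $m_R(v,\lambda)$. See~\cite{Gri,GHM} for this, and for the FKG and Holley inequalities.

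The \emph{odds} of an edge $e$ are the ratio of its probabilities of being open and closed, given all other edges. Under $\phi_{w,h}$ they equal $w$ if the endpoints of $e$ are joined in $\omega\setminus e$. If the endpoints lie in distinct clusters of $\omega\setminus e$, of sizes $a$ and $b$, the odds are $w\,g(a,b)$, where
\[
 g(a,b)=\frac{z(a+b)}{z(a)z(b)}\in[1/q,1].
\]
Differentiation shows that $g$ is nondecreasing in each argument, so the odds are nondecreasing in $\omega$. If $h>0$ then $g(k,k)\to1$ as $k\to\infty$.

For sets of edges $S$ and $A$, write $\phi(S\mid A)$ for the probability that $S$ is open given that $A$ is open, and put $\phi(S)=\phi(S\mid\emptyset)$. Let $V(S)$ be the set of endpoints of edges in $S$, and let $S^r$ be the set of edges with an endpoint within distance $r$ of $V(S)$. We use three standard facts about $\phi=\phi_{w,h}$.
\begin{itemize}
\item[(F1)] The measure $\phi$ is \emph{monotonic}: its conditional law given the states of any set of edges is stochastically increasing in those states. It dominates every positive measure whose odds are everywhere at most its own.
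\item[(F2)] Given that all edges leaving a vertex set $U$ are closed, the configurations on $G[U]$ and $G-U$ are independent, and have the laws $\phi$ of those graphs. The same holds for $\Prob_{w,h}$.
\item[(F3)] We have
\[
 \phi\big(S\text{ open and not joined to }V(A)\mid A\text{ open}\big)
 \leq\phi(S\text{ open}\mid A\text{ closed})\leq\phi(S).
\]
\end{itemize}
To see (F3), condition on the union $K$ of the clusters meeting $V(A)$. By (F2), the edges of $G-K$ behave as if all edges meeting $K$ were closed. These include $A$, so (F1) applies.

The field $h$ is there to allow comparison with a local rule. Put $\theta_k(e,\omega)=1$ if, in $\omega\setminus e$, the endpoints of $e$ are joined or both lie in clusters of more than $k$ vertices. Otherwise put $\theta_k(e,\omega)=1/q$. This function is nondecreasing in $\omega$ and depends only on the edges of $\{e\}^k\setminus\{e\}$. Moreover,
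\begin{equation}\label{eq:local}
 \text{the odds of $e$ under $\phi_{w,h}$ are at least }\ w\,g(k,k)\,\theta_k(e,\omega).
\end{equation}

\subsection{Cluster sizes}

We now fix notation which remains in force until the end of Section~\ref{se:upper}. Put
\[
 w=\lambda-1,\qquad w_2=\lambda_+-1,\qquad w_1=\sqrt{ww_2},\qquad
 \gamma=\tfrac13\log(w_2/w_1),
\]
\[
 \delta_0=\min\{10^{-3},(\gamma/16)^2\},\qquad \varepsilon_0=\delta_0/4,\qquad
 h=\Delta^{-R-1}\log2 .
\]
Assume that $G_0$ satisfies~\eqref{eq:hyp}, and let $G=(V,E)$ be an \emph{arbitrary} finite subgraph of $G_0$. Distances are always measured in $G_0$, and $N_r(x)$ is the ball of radius $r$ about $x$. Constants depend only on $q,\Delta,\lambda,\lambda_+,R$, and unnumbered positive constants $c,C$ may change from line to line.

Let $\psi=\phi_{w_1,h}$ on $G$, and fix a constant $k$ with
\begin{equation}\label{eq:k}
 w_1\,g(k,k)>w.
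\end{equation}
Let $\kappa>0$ be a constant such that, under $\psi$, each edge takes each of its states with conditional probability at least $\kappa$. The next result is~\cite[Proposition~3.1]{Hut}, with its free parameter set to~$1$.

\begin{theorem}[Hutchcroft]\label{th:hut}
Let $\nu$ be a monotonic measure on the edge configurations of a finite graph. For every vertex $v$ and every $j\geq1$,
\[
 \sum_e\operatorname{Cov}_\nu\big(\mathbf 1_{|K_v|\geq j},\mathbf 1_{e\in\omega}\big)
 \geq\frac{1-e^{-1}-\nu[1-e^{-|K_v|/j}]}{2\max_u\nu[1-e^{-|K_u|/j}]}\ \nu(|K_v|\geq j).
\]
\end{theorem}

\begin{lemma}\label{le:tails}
Let $A\subseteq E$, and let $W\subseteq V$ be at distance at least $R$ from $V(A)$. For $v\in W$, let $K_v^W$ be the cluster of $v$ formed by the open edges of $G[W]$. There are constants $c_0,C>0$ such that
\[
 \psi(|K_v^W|\geq j\mid A\text{ open})\leq Ce^{-c_0j}\qquad\text{for all }j\geq1.
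\]
In particular, $\psi(|K_v|\geq j)\leq Ce^{-c_0j}$ for every $v\in V$.
\end{lemma}

\begin{proof}
Let $\psi_s$ be $\phi_{e^s,h}$ conditioned on $A$ being open, and define
\[
 p_j(s)=\max_{v\in W}\psi_s(|K_v^W|\geq j),\qquad
 M_j(s)=\max_{v\in W}\psi_s\big[\min\{1,|K_v^W|/j\}\big].
\]
Both are nondecreasing in $s$ and nonincreasing in $j$, and $M_{j'}\leq j/j'+p_j$.

The derivative in $s$ of the probability of an increasing event is the sum of its covariances with the edges, each of which is nonnegative. Apply Theorem~\ref{th:hut} to the marginal of $\psi_s$ on $G[W]$. When $M_j(s)\leq\frac14$, it gives $\frac{d}{ds}\log\psi_s(|K^W_v|\geq j)\geq1/(8M_j(s))$. Integrating, for $x>0$ we have
\begin{equation}\label{eq:int}
 M_j(s)\leq\delta\leq\tfrac14\quad\Longrightarrow\quad p_j(s-x)\leq e^{-x/(8\delta)}.
\end{equation}

Let $s_0=\log w_2$ and $v\in W$. No edge of $A$ has an endpoint at distance less than $R$ from $v$. On the edges which do have such an endpoint, comparison of odds shows that $\psi_{s_0}$ is dominated by the wired version of $\phi_{w_2,h}$ in $G_0$. Since $e^{-ha}\leq z(a)/q\leq1$ and $|N_R(v)|\leq\Delta^{R+1}$, the field increases wired probabilities by a factor of at most $2$. Hence $K_v$ reaches distance $R$ with probability at most $2\varepsilon_0$. So $M_{j_0}(s_0)\leq\delta_0$ for $j_0=\lceil2\Delta^{R+1}/\delta_0\rceil$.

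Define
\[
 \delta_{i+1}=\delta_i^2,\qquad s_{i+1}=s_i-8\sqrt{\delta_i},\qquad
 j_{i+1}=\lceil2j_i/\delta_{i+1}\rceil.
\]
If $M_{j_i}(s_i)\leq\delta_i$ then, by~\eqref{eq:int} and because $\delta_i\leq10^{-3}$,
\[
 M_{j_{i+1}}(s_{i+1})\leq\tfrac12\delta_{i+1}+e^{-1/\sqrt{\delta_i}}\leq\delta_{i+1}.
\]
Thus $M_{j_i}(s_i)\leq\delta_i$ for all $i$. Also $s_i\geq s_0-16\sqrt{\delta_0}\geq s_0-\gamma$, and $j_i\leq j_0\prod_{l=1}^i(3/\delta_l)\leq j_0\delta_i^{-3}$. For $j_i\leq j<j_{i+1}$ we therefore have
\[
 M_j(s_0-\gamma)\leq\delta_i\leq(j_0/j)^{1/6}.
\]
By~\eqref{eq:int}, $p_j(s_0-2\gamma)\leq\exp(-\gamma(j/j_0)^{1/6}/8)$ for $j\geq j_0$. This is summable, so $M_j(s_0-2\gamma)\leq C/j$. A last use of~\eqref{eq:int} gives exponential decay at $s_0-3\gamma=\log w_1$.
\end{proof}

\subsection{The effect of a distant boundary}

Put $\zeta(\beta)=\beta\log(e/(\beta\kappa))$, which tends to $0$ with $\beta$. For $0<\beta\leq1$ and any integer $0\leq N'\leq N$, we have
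\begin{equation}\label{eq:binom}
 \sum_{j\leq\beta N}\binom{N'}{j}\kappa^{-j}
 \leq(\beta\kappa)^{-\beta N}(1+\beta)^N\leq e^{\zeta(\beta)N}.
\end{equation}

\begin{lemma}\label{le:ratio}
For every $\alpha>0$ there is a constant $r=r(\alpha)$ such that
\[
 \psi(S\mid E\setminus S^r)\leq2e^{\alpha|S|}\,\psi(S)\qquad\text{for all }S\subseteq E.
\]
\end{lemma}

\begin{proof}
We may assume that $S$ is nonempty. Let $r\geq2R$ and $A=E\setminus S^r$, and let $d(v)$ be the distance from $v$ to $V(S)$. Let $\mathcal K_i$ be the set of vertices joined to $V(S)$ by an open path inside $\{d\leq i\}$.

The set $W=\{v\in V:R\leq d(v)\leq r-R\}$ is at distance at least $R$ from $V(S\cup A)$. Each vertex of $\mathcal K_{r-R}$ either has $d\leq R$ or lies in $K_y^W$ for some $y$ with $d(y)=R$. By Lemma~\ref{le:tails}, the mean of $|\mathcal K_{r-R}|$ given that $S\cup A$ is open is at most $C_1|S|$, where $C_1$ does not depend on $r$. Given that $A$ is open, the event
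\[
 \mathcal E=\{S\text{ is open and }|\mathcal K_{r-R}|\leq2C_1|S|\}
\]
therefore has probability at least $\frac12\psi(S\mid A)$.

Put $N=2\Delta C_1|S|$ and $\beta=1/(r-R)$. For $\omega\in\mathcal E$, choose $1\leq i\leq r-R$ such that at most $2\beta C_1|S|$ vertices of $\mathcal K_{r-R}$ have $d=i$. Every open edge leaving $\mathcal K_i$ starts at such a vertex, so there are at most $\beta N$ of these edges. Close them to obtain $\omega'$.

In $\omega'$ the sets $S$ and $A$ are open but are not joined. At most $N$ edges of $G$ meet the clusters of $V(S)$ in $\omega'$, and $\omega$ is recovered by opening at most $\beta N$ of them. Opening an edge multiplies the probability by at most $1/\kappa$. Hence~\eqref{eq:binom} and (F3) give
\[
 \tfrac12\psi(S\mid A)\leq e^{\zeta(\beta)N}\psi(S).
\]
It remains to take $r$ so large that $2\Delta C_1\zeta(\beta)\leq\alpha$.
\end{proof}

\section{Breaking up clusters in bounded time}\label{se:break}

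We first show that the edge dynamics for $\psi$ has small clusters after a bounded number of sweeps. We then build a local dynamics for the Potts model which it dominates.

\subsection{Edge dynamics}

Fix any ordering of $E$. A \emph{sweep} resamples each edge in turn from $\psi$, given the other edges. We use an independent uniform variable for each update, and open the edge if this variable is less than the relevant conditional probability. Copies of the chain driven by the same variables preserve inclusion.

\begin{proposition}\label{pr:down}
There are constants $T$ and $C$, independent of the ordering, such that the law $\nu$ after $T$ sweeps from $\omega=E$ satisfies $\nu(|K_v|\geq j)\leq Ce^{-c_0j/2}$ for all $v$ and $j$.
\end{proposition}

\begin{proof}
Put $\alpha=c_0/(2\Delta)$. The main step is to find $T$ and $C$ such that
\begin{equation}\label{eq:dense}
 \nu(S)\leq Ce^{2\alpha|S|}\,\psi(S)\qquad\text{for all }S\subseteq E.
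\end{equation}
Take $r=r(\alpha)$ from Lemma~\ref{le:ratio}. As $|S^r|/|S|$ is bounded, we can fix a constant $\beta>0$ with $\zeta(\beta)|S^r|\leq\alpha|S|$ for all $S$.

For an edge $e$ and a radius $r'>R$, consider two chains which skip all updates outside $\{e\}^{r'}$. One starts with all edges open, and the other with all edges closed. Every copy of the full chain lies between them. Their stationary laws are $\psi$ conditioned on the edges outside $\{e\}^{r'}$ being open, respectively closed. By (F3), the probabilities that these laws give to $e$ differ by at most the probability, under the first, that $e$ is joined to an edge outside $\{e\}^{r'}$. This is at most $Ce^{-c_0(r'-R)}$, by Lemma~\ref{le:tails}.

From any state, a sweep of either restricted chain closes all of $\{e\}^{r'}$ with probability at least $\kappa^{|\{e\}^{r'}|}$. So both converge at a rate which is bounded below in terms of $r'$. We can therefore choose constants $r'$ and $T_1$ so that the two chains disagree at $e$ after $T_1$ sweeps with probability at most $\beta/2$. Call $T_1$ sweeps a \emph{round}, and call $e$ \emph{bad} if this disagreement occurs.

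Fix a nonempty $S$ and put $A=E\setminus S^r$. Whether $e$ is bad depends only on the uniform variables of the edges in $\{e\}^{r'}$. Thus the number of bad edges in $S^r$ depends on the variables of at most $C|S^r|$ edges, and the variables of one edge can change it by at most $C$. By the bounded differences inequality~\cite{BLM}, this number exceeds $\beta|S^r|$ with probability at most $e^{-c_1|S|}$, for a constant $c_1>0$.

Let $u_s(\omega)$ be the probability that $S$ is open after $s$ rounds from $\omega$. It is an increasing function of $\omega$. Run one round from $E$ and from a sample of $\psi$, with the same variables, and call the results $X$ and $Y$. Then $Y$ has law $\psi$, and $X\subseteq Y\cup D\cup A$, where $D$ is the set of bad edges in $S^r$. Summing over the possible values of $D$ gives
\[
 u_{s+1}(E)=\E\,u_s(X)\leq e^{-c_1|S|}u_s(E)
 +\sum_{D\subseteq S^r,\ |D|\leq\beta|S^r|}\psi\big[u_s(\omega\cup D\cup A)\big].
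\]
For each fixed $D$ we have
\[
 \psi\big[u_s(\omega\cup D\cup A)\big]\leq\psi[u_s\mid D\cup A\text{ open}]
 \leq\psi(S\mid D\cup A)\leq\kappa^{-|D|}\psi(S\mid A).
\]
The first inequality is (F1). For the second, skipping the updates of $D\cup A$ gives a larger chain, and the conditioned measure is stationary for that chain. Now~\eqref{eq:binom} and Lemma~\ref{le:ratio} yield
\[
 u_{s+1}(E)\leq e^{-c_1|S|}u_s(E)+2e^{2\alpha|S|}\psi(S),
\]
and so $u_s(E)\leq e^{-c_1s|S|}+2se^{2\alpha|S|}\psi(S)$. Choose $s$ with $e^{-c_1s}\leq\kappa$. Since $\psi(S)\geq\kappa^{|S|}$, we obtain~\eqref{eq:dense} with $T=sT_1$.

Next, the density $f=\nu/\psi$ is increasing. Indeed, this is true initially, and by reversibility an update acts on the density as it acts on functions, where it preserves monotonicity. Let $\Gamma$ be a connected subgraph containing $v$, with $j$ vertices and edge set $S$. The event $\mathcal E_\Gamma$ that the cluster of $v$ is exactly $\Gamma$ says that $S$ is open and certain other edges are closed. By (F1) and~\eqref{eq:dense},
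\[
 \frac{\nu(\mathcal E_\Gamma)}{\psi(\mathcal E_\Gamma)}
 =\psi[f\mid\mathcal E_\Gamma]\leq\psi[f\mid S\text{ open}]
 =\frac{\nu(S)}{\psi(S)}\leq Ce^{\alpha\Delta j}=Ce^{c_0j/2}.
\]
Summing over $\Gamma$ and applying Lemma~\ref{le:tails} completes the proof.
\end{proof}

\subsection{Local dynamics for colours and edges}

From here until the end of Section~\ref{se:upper} we work on $\Omega_G$, with the measure $\Prob=\Prob_G=\Prob_{w,0}$. The \emph{variables at} a set $B\subseteq V$ are the colours in $B$ and the states of the edges meeting $B$. Let $\Pi_B$ be the kernel which resamples these from $\Prob$, given all the others. It reads only the colours adjacent to $B$. For $f\geq0$ on $\Omega_G$, put
\[
 \Ent_Bf=\E\big[f\log(f/\Pi_Bf)\big],\qquad \Ent_xf=\Ent_{\{x\}}f.
\]
If $f$ depends only on $\sigma$, then $\Ent f$ and $\Ent_xf$ agree with their earlier definitions.

A \emph{move} is a change, within $\Omega_G$, of the variables at one vertex. Two states which differ only at $B$ are joined by $2|B|$ moves: first isolate each vertex of $B$ and give it its final colour, and then open the required edges. Given the other variables, there are at most $C^{|B|}$ states, each of probability at least $C^{-|B|}$. Applying the Cauchy--Schwarz inequality along these paths bounds the conditional variance of $\sqrt f$ by $C^{|B|}$ times the sum of its one-vertex conditional variances. On a space with least probability $p$ we have $\Var\sqrt f\leq\Ent f\leq(2+\log(1/p))\Var\sqrt f$; see~\cite{DSC}. Hence there is a constant $C_2\geq1$ such that
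\begin{equation}\label{eq:crude}
 \Ent_Bf\leq C_2^{|B|}\sum_{x\in B}\Ent_xf.
\end{equation}

A \emph{layer} is a product of $\Prob$-reversible Markov kernels $Q_i$, associated with blocks $B_i\subseteq V$ of diameter at most $2k+1$ and at pairwise distance at least $2$. We require that $Q_i$ changes only the variables at $B_i$, and reads only these and the colours adjacent to $B_i$. The $Q_i$ commute, so a layer is reversible.

\begin{proposition}\label{pr:kernel}
There is a product $P$ of at most $C$ layers such that all entries of $P$ are positive and, for every $\eta$ and $v$, the mean of $|K_v|^2$ under $P(\eta,\cdot)$ is at most $C$.
\end{proposition}

\begin{proof}
For an edge $e$, define a kernel $Q_e$ as follows. If $\theta_k(e,\omega)=1$, resample the state of $e$ given everything else. Otherwise some endpoint of $e$ lies in a cluster $K$ of $\omega\setminus e$ which has at most $k$ vertices and misses the other endpoint. (If both do, choose one by a fixed rule.) In this case resample the state of $e$ together with the colour of $K$. There are $q$ outcomes of weight $1$ with $e$ closed, and one of weight $w$ with $e$ open.

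The kernel $Q_e$ resamples from $\Prob$ within the classes of a partition of $\Omega_G$, so it is reversible and has positive diagonal. It involves only the variables at vertices within distance $k$ of $e$. It opens $e$ with odds at most $w\theta_k(e,\omega)$, and by~\eqref{eq:local} and~\eqref{eq:k} these are at most the odds under $\psi$.

Let $P$ consist of two passes through the kernels $\Pi_{\{x\}}$, $x\in V$, followed by $T$ passes through the kernels $Q_e$, $e\in E$. By greedy colouring, we can order the vertices and the edges so that each pass is a product of boundedly many layers. The first two passes can perform the $2|V|$ moves joining any two states, so $P$ is positive. During the other passes we can couple $\omega$ to stay below the edge dynamics for $\psi$ started from $E$. The result follows from Proposition~\ref{pr:down}.
\end{proof}

The adjoint $P^*$ is the product of the same layers in reverse order.

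\begin{lemma}\label{le:layers}
There are constants $\ell$ and $C$ such that the following hold for all $f\geq0$.
\begin{enumerate}
\item[{\rm(i)}] If $\eta$ and $\eta'$ differ by a move at $x$, then $P(\eta,\cdot)$ and $P(\eta',\cdot)$ can be coupled so as to differ only at $N_\ell(x)$. The same is true of $P^*$.
\item[{\rm(ii)}] $\Ent_y(P^*f)\leq C\sum_{x\in V\cap N_\ell(y)}\Ent_xf$ for every $y\in V$.
\item[{\rm(iii)}] $\Ent f-\Ent P^*f\leq C\sum_{x\in V}\Ent_xf$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat one layer $Q$ and iterate, using (ii) when we iterate (iii). For (i), use the same randomness in every block at distance at least $2$ from the vertices at which the states differ.

For (ii), let $B$ be the union of $\{y\}$ and the blocks within distance $1$ of $y$. The kernels of these blocks satisfy $Q_i\Pi_B=\Pi_BQ_i=\Pi_B$. The other blocks are at distance at least $2$ from $B$, so their kernels commute with $\Pi_B$. Hence $Q$ commutes with $\Pi_B$, and the log-sum inequality gives
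\[
 \Ent_y(Qf)\leq\Ent_B(Qf)=\E\Big[Qf\log\frac{Qf}{Q\Pi_Bf}\Big]\leq\Ent_Bf.
\]
Now apply~\eqref{eq:crude}.

For (iii), let $B$ be the union of all the blocks. Then $\Pi_BQ=\Pi_B$, so
\[
 \Ent f-\Ent Qf\leq\Ent f-\Ent\Pi_Bf=\Ent_Bf.
\]
The blocks are conditionally independent given the variables not at $B$. By tensorisation of entropy for product measures, $\Ent_Bf\leq\sum_i\Ent_{B_i}f$. Apply~\eqref{eq:crude} again.
\end{proof}

\section{Mixing time upper bounds}\label{se:upper}

We first sketch the proof of Theorem~\ref{th:criterion}. Rather than pinning vertices, we reveal the entire clusters of a sparse random set of vertices. What remains is the Potts model on a subgraph, with no boundary condition, so all our estimates still apply to it. The danger is that a single large cluster carries most of the relative entropy. We avoid this by applying $P$ before revealing anything. After boundedly many repetitions, the remaining graph has only small components.

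Write $\Lip(F)$ for the largest change in a function $F$ under one move.

\subsection{Removing a vertex}

\begin{lemma}\label{le:remove}
Let $F>0$ be a function on $\Omega_G$ with $\Lip(\log F)\leq L$. Let $\mathcal I$ be the event that a given vertex $v$ has a given colour and no open edge. Then
\[
 \big|\log\E[F\mid\mathcal I]-\log\E F\big|\leq CL.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:k} we can fix a constant $0<L_0\leq c_0/4$ with $we^{(2k+1)L_0}\leq w_1g(k,k)$.

Suppose first that $L\geq L_0$. Consider the move which isolates $v$ and gives it the required colour. The image of $\Prob$ under this move has density proportional to $\sum_{i=1}^q\lambda^{n_i}$ with respect to $\Prob(\cdot\mid\mathcal I)$, where $n_i$ counts the neighbours of $v$ of colour $i$. This density lies between $\lambda^{-\Delta}$ and $\lambda^\Delta$. So the difference in the statement is at most $L+\Delta\log\lambda\leq CL$.

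Now let $L\leq L_0$, and let $\nu$ be the law of $\omega$ under the probability measure proportional to $F\,\Prob$. The odds of an edge $e=xy$ under $\nu$ are
\[
 w\,\frac{\sum_{\sigma:\,\sigma_x=\sigma_y}F(\sigma,\omega\cup e)}{\sum_\sigma F(\sigma,\omega\setminus e)},
\]
where the sums are over colourings compatible with $\omega\setminus e$. Closing $e$ takes one move, and recolouring a cluster of at most $k$ vertices takes at most $2k$ moves. So these odds are at most $we^{(2k+1)L}\theta_k(e,\omega)$. By~\eqref{eq:local} and (F1), $\nu$ is dominated by $\psi$. Jensen's inequality and Lemma~\ref{le:tails} give
\begin{equation}\label{eq:moment}
 \nu\big[e^{2L|K_v|}\big]\leq\psi\big[e^{2L_0|K_v|}\big]^{L/L_0}\leq e^{CL},
 \qquad \nu\big[e^{-2L|K_v|}\big]\geq e^{-CL}.
\end{equation}

We couple $\eta\sim\Prob$ and $\eta'\sim\Prob(\cdot\mid\mathcal I)$. Explore the cluster $K_v$ of $\eta$ one edge at a time, revealing each edge in both states and keeping $\omega'\subseteq\omega$, as (F1) allows. At the end, all edges leaving $K_v$ are closed in both states. By (F2) we can take the states to be equal on $G-K_v$. They are then joined by $2|K_v|$ moves, so
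\[
 F(\eta)e^{-2L|K_v|}\leq F(\eta')\leq F(\eta)e^{2L|K_v|}.
\]
Take expectations, divide by $\E F$ and use~\eqref{eq:moment}.
\end{proof}

\subsection{Revealing clusters}

Let $\mathcal G$ contain each vertex independently with probability $\rho\in(0,1)$. Given a state $\eta$, let $U$ be the union of the clusters meeting $\mathcal G$. The \emph{observation} of $\eta$ is the pair $Y=(U,\xi)$, where $\xi\in\Omega_{G[U]}$ is the restriction of $\eta$. If $\eta\sim\Prob$ then, by (F2), the state on $G-U$ has law $\Prob_{G-U}$ given $\mathcal G$ and $Y$.

\begin{lemma}\label{le:sdpi}
There is a constant $\rho\in(0,1)$ such that, for all $f\geq0$,
\[
 \Ent\big(\E[P^*f\mid Y]\big)\leq\tfrac12\Ent f.
\]
\end{lemma}

\begin{proof}
Let $\eta_0\sim\Prob$, let $\eta_1\sim P(\eta_0,\cdot)$, and let $Y$ be the observation of $\eta_1$. For $f\geq0$ which is not identically zero, define
\[
 \mathcal Tf(Y)=\E[f(\eta_0)\mid Y]=\E[P^*f(\eta_1)\mid Y],\qquad
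 \Lambda f(\eta_0)=\E[\log\mathcal Tf(Y)\mid\eta_0].
\]
Note that $\mathcal Tf>0$, because $P$ is positive. We claim that, for a small constant $\rho$,
\begin{equation}\label{eq:contract}
 \Lip(\Lambda f)\leq\tfrac14\Lip(\log f)\qquad\text{for all }f>0.
\end{equation}

Put $L=\Lip(\log f)$ and $F=P^*f$. Lemma~\ref{le:layers}(i) gives $\Lip(\log F)\leq CL$. The value $\mathcal Tf(U,\xi)$ is the mean of $F(\xi,\cdot)$ under $\Prob_{G-U}$, and does not depend on $\rho$. So $\log\mathcal Tf$ changes by at most $CL$ under a move of $\xi$. It also changes by at most $CL$ when a vertex $v$ with no open edge is removed from $U$, by Lemma~\ref{le:remove} applied to the subgraph $G-(U\setminus v)$.

Let $\eta_0$ and $\eta_0'$ differ by a move at $x$. Couple $\eta_1$ and $\eta_1'$ as in Lemma~\ref{le:layers}(i), and observe both with the same $\mathcal G$. Let $Z$ be the union of the clusters meeting $N_{\ell+1}(x)$. This set is the same in the two states, and they agree outside it. Thus the two observations are equal unless $\mathcal G$ meets $Z$, which has conditional probability at most $\rho|Z|$. If it does, each observation can be reduced to their common part outside $Z$ by isolating and removing at most $|Z|$ vertices. Therefore
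\[
 |\Lambda f(\eta_0)-\Lambda f(\eta_0')|\leq CL\rho\,\E\big[|Z|^2\mid\eta_0\big].
\]
By Proposition~\ref{pr:kernel}, the last expectation is bounded uniformly in $\eta_0$. This proves~\eqref{eq:contract}.

Now let $f$ maximise $\Ent(\mathcal Tf)-\frac12\Ent f$ over the compact set $\{f\geq0:\E f=1\}$. Suppose that $f$ vanishes somewhere, and replace it by $(1-t)f+t$ for small $t>0$. This changes $\Ent(\mathcal Tf)$ by $O(t)$, since $\mathcal Tf>0$, but decreases $\Ent f$ by an amount of order $t\log(1/t)$. That contradicts maximality, so $f>0$.

The Lagrange condition at $f$ says that $\Lambda f-\frac12\log f$ is constant. By~\eqref{eq:contract} this forces $\Lip(\log f)=0$. Hence $f=1$ and the maximum is zero. The lemma follows by homogeneity.
\end{proof}

\subsection{Reduction to small components}

\begin{proof}[Proof of Theorem~\ref{th:criterion}]
For a finite subgraph $G$ and a vertex $x$ of $G_0$, we define numbers $a_j(G,x)$. Let $a_0(G,x)=C_2^{\,s}$ if $x$ lies in a component of $G$ with $s$ vertices, and let $a_0(G,x)=0$ if $x$ is not in $G$. Put
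\[
 a_{j+1}(G,x)=C_3+C_3\sum_{y\in N_\ell(x)}\E\,a_j(G-\mathcal G,y),
\]
where $C_3$ is a large constant. These numbers do not increase when vertices are deleted from $G$. We claim that, for every $j$, every $G$ and every $f\geq0$ on $\Omega_G$,
\begin{equation}\label{eq:induct}
 \Ent f\leq\sum_{x\in V}a_j(G,x)\Ent_xf.
\end{equation}
For $j=0$ this follows from~\eqref{eq:crude} and tensorisation over the components.

Assume~\eqref{eq:induct} for $j$, and put $F=P^*f$. A superscript $Y$ will denote entropies computed conditionally on $Y$, that is, under $\Prob_{G-U}$. The chain rule gives
\[
 \Ent f=(\Ent f-\Ent F)+\Ent\big(\E[F\mid Y]\big)+\E\big[\Ent^YF\big].
\]
By Lemmas~\ref{le:layers}(iii) and~\ref{le:sdpi},
\begin{equation}\label{eq:step}
 \Ent f\leq C\sum_x\Ent_xf+2\,\E\big[\Ent^YF\big].
\end{equation}
Since $G-U$ is obtained from $G-\mathcal G$ by deleting vertices, the inductive hypothesis gives
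\[
 \Ent^YF\leq\sum_{y\in V\setminus U}a_j(G-\mathcal G,y)\Ent^Y_yF.
\]
For fixed $\mathcal G$ we have $\E[\mathbf 1_{y\notin U}\Ent_y^YF]\leq\Ent_yF$, because further conditioning cannot increase the mean conditional entropy of a function. Hence
\[
 \E\big[\Ent^YF\big]\leq\sum_{y\in V}\big(\E\,a_j(G-\mathcal G,y)\big)\Ent_yF.
\]
Substitute this into~\eqref{eq:step} and apply Lemma~\ref{le:layers}(ii). We obtain~\eqref{eq:induct} for $j+1$, with $C_3$ independent of $j$.

Choose a constant $J$ with $e\Delta C_2(1-\rho)^J\leq\frac12$. Let $G'$ be obtained from $G$ by keeping each vertex independently with probability $(1-\rho)^J$. Unrolling the recursion shows that
\[
 a_J(G,x)\leq C+C\max_y\E\,a_0(G',y).
\]
A vertex lies in at most $(e\Delta)^s$ connected sets of size $s$, so $\E\,a_0(G',y)\leq\sum_{s\geq1}2^{-s}=1$. Thus $a_J(G,x)\leq C$. Applying~\eqref{eq:induct} to functions of $\sigma$ alone gives $\Cent(G,\lambda)\leq C$.
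\end{proof}

\section{Slow decay of entropy}\label{se:slow}

We now drop the assumption~\eqref{eq:hyp}, and the earlier choices of $h$, $k$ and $T$. To prove the converse, we construct a distribution which is close to equilibrium at a typical vertex, but which retains the magnetisation of a monochromatic boundary.

\begin{proof}[Proof of Theorem~\ref{th:converse}]
Put $w=\lambda-1$. We shall choose $h>0$ small and $T$ large. In this proof $C$ depends only on $q$, $\Delta$ and $\lambda$. Let $X_t$ be the continuous-time chain which starts from $\omega=E$ and resamples each edge from $\phi_{w,h}$ at rate $1$. Let $f_t$ be its density with respect to $\phi_{w,h}$, and write $\Ent_e$ for the mean conditional entropy given all edges other than $e$. We have $\Ent f_0\leq Cn$, and Jensen's inequality gives $\frac d{dt}\Ent f_t\leq-\sum_e\Ent_ef_t$. So we can fix $t\leq T$ with
\[
 \sum_e\Ent_ef_t\leq Cn/T.
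\]

Let $\nu$ be the law of $\sigma$ under the measure $f_t(\omega)\Prob_{w,h}(\sigma,\omega)$. For a vertex $x$, let $\mathcal F_x$ be generated by the variables not at $x$, and let $\mathcal F_x'\subseteq\mathcal F_x$ be generated by the edges not meeting $x$. Under $\Prob_{w,h}$, the law of $\sigma_x$ given $\mathcal F_x$ is $\pi_h(\cdot\mid\sigma_{V\setminus x})$. Computing entropies under $\Prob_{w,h}$, we obtain
\[
 \nu\Big[\log\frac{\nu(\sigma_x\mid\sigma_{V\setminus x})}{\pi_h(\sigma_x\mid\sigma_{V\setminus x})}\Big]
 \leq\E\Ent(f_t\mid\mathcal F_x)\leq\E\Ent(f_t\mid\mathcal F'_x)\leq C\sum_{e\ni x}\Ent_ef_t.
\]
The first two inequalities follow from convexity. The last is proved like~\eqref{eq:crude}, since at most $\Delta$ edges meet $x$ and their odds lie in $[w/q,w]$. Replacing $\pi_h$ by $\pi$ increases the left side by at most $h$, and turns it into $\Ent_x(\nu/\pi)$ under $\pi$. Since $\Cent(G,\lambda)\leq C_*$, it follows that
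\[
 \nu[\log(\nu/\pi)]\leq C_*(C/T+h)\,n.
\]

Let $N$ count the vertices of colour $1$. Hoeffding's lemma gives $\Ent_xe^{sN}\leq\frac{s^2}8\pi[e^{sN}]$. So Herbst's argument~\cite{BLM} gives $\log\pi[e^{s(N-n/q)}]\leq C_*ns^2/8$ for $s>0$. By the variational formula for relative entropy,
\[
 \nu[N]-\frac nq\leq\inf_{s>0}\Big(\frac{\nu[\log(\nu/\pi)]}{s}+\frac{C_*ns}{8}\Big)
 \leq C_*n\sqrt{C/T+h}.
\]
Choose $h$ and $T$ with $4C_*\sqrt{C/T+h}\leq\delta/2$, and then choose $j$ with $1/z(j)\geq\frac34$. Every cluster receives colour $1$ with probability at least $1/q$, and one with at least $j$ vertices does so with probability at least $\frac1q+\frac14$. Hence
\begin{equation}\label{eq:few}
 \sum_v\Pr\big(|K_v(X_t)|\geq j\big)\leq\delta n/2.
\end{equation}

It remains to compare $X_t$ with a wired measure. Put $w_-=\lambda_--1$, and choose $k$ with $w\,g(k,k)\geq w_-$. Fix $v$. Let $X'_s$ be the stationary edge dynamics for the wired version of $\phi_{w_-,0}$ at radius $R$ about $v$, driven by the same clocks and uniform variables as $X_s$. Call an edge \emph{faulty} if it is open in $X'_s$ and closed in $X_s$. Initially no edge is faulty.

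Suppose that both endpoints of $e$ are at distance less than $R-k$ from $v$. The wired odds of $e$ are then at most $w_-\theta_k(e,X'_s)$, while by~\eqref{eq:local} its odds in $X_s$ are at least $w_-\theta_k(e,X_s)$. So $e$ can become faulty only when another edge of $\{e\}^k$ is already faulty.

Consequently, a faulty edge within distance $j$ of $v$ at time $t$ requires a chain of $i$ clock rings at decreasing times in $[0,T]$. The chain starts at that edge, consecutive edges are within distance $k$, and $i\to\infty$ with $R$, uniformly in $G$ and $v$. The probability of such a chain is at most $\Delta^{j+2}(2\Delta^{k+2}T)^i/i!$, which is less than $\delta/2$ for large $R\geq j$. If there is no such faulty edge and $v$ is joined to distance $R$ in $X'_t$, then $|K_v(X_t)|\geq j$. Therefore
\[
 m_R(v,\lambda_-)\leq\Pr\big(|K_v(X_t)|\geq j\big)+\delta/2.
\]
Summing over $v$ and using~\eqref{eq:few} completes the proof.
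\end{proof}

We can now deduce the two remaining results of the introduction.

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
For (i), choose $\lambda_+$ with $\lambda<\lambda_+<\lambda_c(H)$. By transitivity, $H$ satisfies~\eqref{eq:hyp} for some $R$, and hence so does $G_i$ for all large $i$. Apply Theorem~\ref{th:criterion} and~\eqref{eq:mix}.

For (ii), choose $\lambda_-$ with $\lambda_c(H)<\lambda_-<\lambda$. There is $m>0$ such that $m_R(v,\lambda_-)\geq m$ in $H$, for all $R$ and $v$. For each fixed $R$, the same holds in $G_i$ when $i$ is large. By Theorem~\ref{th:converse} with $\delta=m/2$, no subsequence of $\Cent(G_i,\lambda)$ is bounded.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:class}]
Choose $\lambda_+$ with $\lambda<\lambda_+<\inf_H\lambda_c(H)$. Suppose that for every $R$ some member of $\mathcal C$ has a vertex $v_R$ with $m_R(v_R,\lambda_+)>\varepsilon_0$. There are finitely many balls of each radius, so along a subsequence the balls about $v_R$ stabilise to those of a connected rooted graph $(H,o)$. By monotonicity in the radius, $m_r(o,\lambda_+)\geq\varepsilon_0$ for all $r$. Thus $H$ is infinite, it is a limit of $\mathcal C$, and $\lambda_c(H)\leq\lambda_+$, which is a contradiction. So~\eqref{eq:hyp} holds throughout $\mathcal C$ with a single $R$, and Theorem~\ref{th:criterion} and~\eqref{eq:mix} apply.
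\end{proof}

\noindent{\bf Remark.}\
Take $\mathcal C$ to be the graphs of maximum degree at most $\Delta$ with at most one cycle. Each limit becomes a subtree of $\mathbb T_\Delta$ after deleting at most one edge. Such a deletion does not affect whether the wired measure can have an infinite cluster, so $\lambda_c(H)\geq\lambda_c(\mathbb T_\Delta)$ for every limit $H$. For $\lambda<\lambda_c(\mathbb T_\Delta)$, the last proof therefore gives $\lambda_+$ and $R$ such that $m_R(v,\lambda_+)\leq\varepsilon_0$ whenever the ball of radius $R$ about $v$ has at most one cycle. With probability tending to $1$, every ball of radius $R$ in a random $\Delta$-regular graph has this property. Its mixing time is then $O(n\log n)$.

\end{document}
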